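# The Exact Worst-Case Cost of Decoding by Projections in Model-Based Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-based group testing, the defective set belongs to a known family $\mathcal S$ of $k$-subsets of $n$ items. Lau, Scarlett and Sun bounded the number of non-adaptive tests needed when $|\mathcal S|=2^{\beta k\log_2(n/k)}$, using a decoder that searches all of $\mathcal S$. We ask what remains achievable when the decoder accesses $\mathcal S$ through a projection oracle, which returns a member of maximum weight for given item weights. We determine the answer, including its leading constant, for near-exact recovery in the worst case over $\mathcal S$, with $k=\Theta(n^\theta)$ and with noiseless tests or symmetric noise. The upper bound uses a design that does not depend on $\mathcal S$, a constant number of oracle calls, and $O(n\log n)$ further operations. The matching lower bound holds for every non-adaptive design, even one tailored to $\mathcal S$, and for every decoder limited to $2^{o(k\log n)}$ calls and bits of advice. For every $\beta\in(0,1)$, this threshold strictly exceeds the number of tests that suffices for exhaustive search. Thus, in the oracle model, prior information creates a gap that no test design can close. We also obtain the exact threshold for approximate projections, and a minimum-cut decoder for sparse ferromagnetic Ising priors.

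## I. Introduction

Group testing, which goes back to Dorfman [1], seeks to find $k$ defective items among $n$ by testing pools of items. The problem is well understood when all $k$-subsets are equally likely and $k=\Theta(n^\theta)$ [2]. About $k\log_2(n/k)$ noiseless tests are then necessary and sufficient to identify almost all defectives. With a suitable design, this number is attained in polynomial time [3], [4].

Lau, Scarlett and Sun [5] showed that fewer tests suffice if the defective set is known to lie in a smaller family $\mathcal S$. Their decoder examines every member of $\mathcal S$, and they point out that it is unclear how to exploit a general family in practice. Model-based compressive sensing has a standard response to this difficulty: one assumes a subroutine that projects onto the model, and builds the decoder from calls to it [6], [7].

In this paper, we determine how much of the worst-case saving in [5] such decoders can obtain. We first describe the setting, and then discuss earlier work and our results.

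### A. Problem Setup

*1) Observation model.* The items are $V=[n]$, and the defective set $S\subseteq V$ has size $k=\Theta(n^\theta)$ for a fixed $\theta\in(0,1)$. A non-adaptive design is a matrix $\mathsf X\in\{0,1\}^{t\times n}$. The outcomes are
$$Y_j=\Big(\bigvee_{v\in S}X_{jv}\Big)\oplus\xi_j,\qquad j=1,\dots,t,$$
where the $\xi_j$ are i.i.d. Bernoulli$(\rho)$ for a fixed $\rho\in[0,\frac12)$. The case $\rho=0$ is noiseless. We write $\log$ for $\log_2$ and $H_2$ for the binary entropy, and we set
$$N=\log\frac nk,\qquad C=1-H_2(\rho).$$

*2) Models and oracles.* For $\beta\in(0,1)$, a *$\beta$-model* is a family $\mathcal S$ of $k$-subsets of $V$ with $|\mathcal S|\le 2^{(\beta+o(1))kN}$.

For weights $\omega\in[0,\infty)^n$, put $\omega(A)=\sum_{v\in A}\omega_v$. For $\gamma\in(0,1]$, a *$\gamma$-oracle* maps each $\omega$ to a set $S'\in\mathcal S$ satisfying
$$\omega(S')\ge\gamma\max_{A\in\mathcal S}\omega(A).$$
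The case $\gamma=1$ is exact projection. Signed weights add no power in that case, since all members of $\mathcal S$ have the same size.

*3) Designs and decoders.* A *projection scheme* has two parts, which may share randomness.

- A preprocessor sees the entire model and its oracle. It outputs $\mathsf X$ and an advice string.
- A decoder, which is the same for all models, sees $\mathsf X$, the advice and $\mathbf Y$. It calls the oracle adaptively and outputs $\widehat S$.

The scheme is *subexponential* if the number of calls and the length of the advice are both $2^{o(k\log n)}$. There is no other limit on computation.

*4) Recovery criterion.* As in [5], we use
$$d(S,\widehat S)=\max\{|S\setminus\widehat S|,\,|\widehat S\setminus S|\},\qquad \mathbb P_\alpha[\mathrm{err}]=\mathbb P[d(S,\widehat S)>\alpha k].$$
*Near-exact recovery* means that $\mathbb P_\alpha[\mathrm{err}]\to0$ for every fixed $\alpha>0$.

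### B. Related Work

*1) Information-theoretic bounds.* Let $J(q)=H_2(\rho+(1-2\rho)q)-H_2(\rho)$, and define
$$c_\nu(u)=e^{-(1-u)\nu}J(e^{-u\nu}),\qquad c_*(u)=\max_{\nu>0}c_\nu(u).$$
Here $c_\nu(u)$ is the limiting information carried by a Bernoulli$(\nu/k)$ test when a fraction $u$ of the defectives is still unknown [8]. In particular, $c_*(1)=C$. Our benchmark is the following result.

**Lemma I.1** ([5, Cor. II.3]). *For any $\beta$-model, Bernoulli testing with exhaustive search achieves near-exact recovery from $\tau kN$ tests whenever*
$$\tau>\tau_{\rm exh}(\beta):=\frac{\beta}{c_*(\beta)}.$$

This is stated in [5] for $\rho=0$, with a remark that noise is handled similarly. Appendix C records the argument for general $\rho$.

*2) Computational aspects.* For the uniform prior, there is low-degree evidence of a computational gap under particular random designs [9]. That gap disappears once the design may be chosen freely, because spatial coupling attains the information-theoretic limit efficiently [3], [4]. The gap established here persists under all non-adaptive designs.

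In compressive sensing, exact projections [6] and approximate projections [7] give recovery guarantees up to constant factors. Our $\gamma$-oracle corresponds to the head approximation of [7].

*3) Group testing with prior information.* General set systems and general distributions are studied in [10], [11], where the non-adaptive bounds concern scaling laws. Specific structures include Markov chains [12] and local clusters on graphs [13]. For Ising priors, [5] proposes quadratic and linear programming decoders and evaluates them experimentally. We are not aware of an earlier sharp bound for non-adaptive decoding with oracle access to a general model.

*4) Techniques.* Our design combines rate splitting from multiple-access coding [14], trees of pooled items [15], [16], and separate decoding of items [17]. The use of the chain rule in our converse is in the spirit of the area theorem for iterative decoding [18]. The link between linear optimization and counting is related to [19], and the treatment of advice is related to presampling [20].

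### C. Contributions

Define, for $b\in(0,1]$,
$$\boxed{\ \tau_{\rm proj}(b)=\max_{u\in[b,1]}\frac{b\,\ln(eu/b)}{c_*(u)}\ }\tag{1}$$
In the setting above, our results are as follows.

- *An exact threshold.* Near-exact recovery for all $\beta$-models, by subexponential schemes with a $\gamma$-oracle, has threshold $\tau_{\rm proj}(\min\{1,\beta/\gamma\})\,kN$. A constant number of oracle calls attains it.
- *A gap for all designs.* We have $\tau_{\rm proj}(\beta)>\tau_{\rm exh}(\beta)$ for every $\beta\in(0,1)$. When $\beta=1-\delta$ with $\delta$ small, exhaustive search saves a fraction of the tests of order $\delta$. The worst-case saving with projections is of order $\delta^2$.
- *Structured priors.* The same construction attains the counting bound for block-type models. It also gives a graph-independent design with polynomial-time decoding for ferromagnetic Ising priors whose samples have size $(1+o(1))k$ and probability at least $2^{-(\beta+o(1))kN}$.

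## II. Theoretical Bounds for Projection Decoders

### A. General Achievability and Converse Bounds

In this subsection, $\beta\in(0,1)$ and $\gamma\in(0,1]$ are fixed, and $b=\min\{1,\beta/\gamma\}$.

*1) Achievability.*

**Theorem II.1.** *Let $\tau>\tau_{\rm proj}(b)$. There is a random non-adaptive design with at most $\tau kN$ tests, not depending on the model, and a decoder with the following properties.*

1. *It achieves near-exact recovery for every $\beta$-model $\mathcal S$, every $\gamma$-oracle, and every $S\in\mathcal S$.*
2. *It uses no advice, makes $O(1)$ oracle calls with $0/1$ weights, and performs $O(n\log n)$ further arithmetic operations in expectation.*

*Proof.* See Appendix A. ∎

*2) Converse.*

**Theorem II.2.** *Let $\tau<\tau_{\rm proj}(b)$. There exist $\alpha,\epsilon_0>0$ with the following property. For every subexponential projection scheme using at most $\tau kN$ tests, and all large $n$, there is a $\beta$-model with a $\gamma$-oracle on which*
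$$\mathbb P_\alpha[\mathrm{err}]\ge\epsilon_0$$
*when $S$ is uniform on $\mathcal S$.*

*For $\gamma=1$, this remains true if a call may alternatively request a random $S'\in\mathcal S$, drawn with probability proportional to $2^{\omega(S')}$.*

*Proof.* See Appendix B. ∎

The converse covers several familiar approaches. By the ellipsoid method [21], polynomially many exact projections suffice to optimize approximately over the convex hull of the model. Sampling calls allow the decoder to estimate the marginals of the model under arbitrary external fields, as message-passing decoders require.

Formula (1) has a simple interpretation. Take $\gamma=1$, and suppose that $uk$ defectives remain unknown. The oracle only sees evidence about individual items. To single out $S$ among $2^{\beta kN}$ competitors, it needs $\beta N/u$ bits per unknown defective, unless $N$ bits are available to identify each one outright. A non-adaptive design must provide this for every $u$. By the chain rule, these requirements add up to
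$$kN\int_0^u\min\{1,\beta/z\}\,dz=kN\,\beta\ln(eu/\beta)\qquad(u\ge\beta),$$
while each test supplies at most $c_*(u)$ bits.

Theorem II.2 concerns black-box access and worst-case models. Particular models may need fewer tests, as Section II-C shows. The hard models are unions of several components, and we only show that the error probability is bounded away from zero.

### B. Comparison with Exhaustive Search

**Corollary II.3.** *The following statements hold.*

1. *For every $\beta\in(0,1)$, we have $\tau_{\rm exh}(\beta)<\tau_{\rm proj}(\beta)<1/C$.*
2. *If $\beta\ge e^{1-1/\ln2}\approx0.642$, then $\tau_{\rm proj}(\beta)=\beta\ln(e/\beta)/C$.*
3. *As $\delta\to0$,*
$$C\tau_{\rm exh}(1-\delta)=1-(1-\ln2)\delta+o(\delta),\qquad C\tau_{\rm proj}(1-\delta)=1-\tfrac12\delta^2+O(\delta^3).$$
4. *If $\gamma\le\beta$, the threshold is $kN/C$, the same as without prior information.*

*Proof.* See Appendix C. ∎

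Some rounded values for noiseless tests are given below.

| $\beta$ | 0.5 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| $\tau_{\rm exh}$ | 0.810 | 0.897 | 0.934 | 0.968 |
| $\tau_{\rm proj}$ | 0.858 | 0.950 | 0.979 | 0.995 |

### C. Block-Type Structure

As in [5], the bound improves when the distances within the model are controlled.

**Corollary II.4.** *Let $\beta\le\kappa\le1$. Suppose that $\mathcal S$ is a $\beta$-model in which each member has at most $2^{(\kappa j+o(k))N}$ members at distance $j$, uniformly in $j$. With an exact oracle, the conclusions of Theorem II.1 hold for such models whenever*
$$\tau>\kappa\,\tau_{\rm proj}(\beta/\kappa).$$

*Proof.* See Appendix D. ∎

Taking $\kappa=\beta$ gives the condition $\tau>\beta/C$. For example, suppose that $S$ is a union of blocks from a partition of $V$ into blocks of fixed size $q$. Then one can take $\kappa=\beta=1/q$. The counting bound $\log|\mathcal S|/C$ is therefore attained in near-linear time, by a design that does not know the partition.

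## III. Ising Model Priors and Minimum-Cut Decoding

Following [5], let $G=(V,E)$ be a graph. Write $\tilde u_v=1$ for $v\in S$ and $\tilde u_v=-1$ otherwise, and consider the prior
$$P(S)\propto\exp\Big(\sum_{(v,v')\in E}\lambda_{vv'}\tilde u_v\tilde u_{v'}-\sum_{v\in V}\phi_v\tilde u_v\Big).$$
If all $\lambda_{vv'}\ge0$, then $\log P$ plus any linear function can be maximized by one minimum-cut computation [22]. This computation can replace the oracle.

**Theorem III.1.** *Let the graph and the fields $\phi_v$ be arbitrary, and let all $\lambda_{vv'}\ge0$. Fix $\beta\in(0,1)$, and suppose that with probability tending to one,*
$$|S|=(1+o(1))k\qquad\text{and}\qquad P(S)\ge2^{-(\beta+o(1))kN}.$$
*For any $\tau>\tau_{\rm proj}(\beta)$, the design of Theorem II.1 with $\gamma=1$ permits near-exact recovery. The decoder knows the Ising parameters, and uses $O(1)$ minimum cuts and $O(n\log n)$ further operations in expectation.*

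*Proof.* See Appendix E. ∎

The tests can thus be performed before the graph is known, and the partition function is never needed. We do not claim that this number of tests is optimal for a given Ising prior.

## Appendix A. Proof of Theorem II.1 (General Achievability Result)

### A-I. Properties of the information function

Let $W_q$ be the law of an outcome whose pool is free of defectives with probability $q$. Thus $W_q(0)=\rho+(1-2\rho)q$. Put
$$D(q)=D(W_0\|W_q)=J(q)-qJ'(q).$$

**Lemma A.1.**

1. *We have $c_\nu(0)=0$. On $(0,1]$, we have $c_\nu'(u)=\nu e^{-(1-u)\nu}D(e^{-u\nu})>0$ and $c_\nu''(u)<0$.*
2. *For $u\in(0,1]$, the maximizer $\nu$ defining $c_*(u)$ is unique and lies in $(0,1)$. For this $\nu$, we have $c_*'(u)=c_\nu'(u)$.*
3. *For $\nu<1$, the function $zc_\nu'(z)$ has positive derivative on $(0,1]$.*

*Proof.* Write $c_\nu(u)=e^{-\nu}f(u\nu)$, where $f(y)=e^yJ(e^{-y})$. With $q=e^{-y}$, we have $f'(y)=D(q)/q$. Since $D$ is strictly convex and $D(0)=0$, this ratio has positive derivative in $q$. Part 1 follows.

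The function $\nu\mapsto-\nu+\ln f(u\nu)$ is strictly concave and tends to $-\infty$ at zero. Its derivative is less than $-1+1/\nu$. Together with the envelope theorem, this gives part 2.

For part 3, the logarithmic derivative of $yf'(y)$ is $1/y+1-qD'(q)/D(q)$. It therefore suffices to show that
$$\frac{D(q)}{qD'(q)}>\frac y{1+y}\qquad(0<y<1).$$
Now $D'(q)$ is proportional to $q/\psi(q)$, where $\psi(q)=\frac14-(1-2\rho)^2(q-\frac12)^2$. Hence
$$\frac{D(q)}{qD'(q)}=\int_0^1x\,\frac{\psi(q)}{\psi(qx)}\,dx .$$
If $q\le\frac12$, the integral is at least $\frac12>y/(1+y)$. If $q>\frac12$, we use $\psi(q)\ge q(1-q)$ and $\psi\le\frac14$. The integral is then at least $2q(1-q)>1-e^{-y}\ge y/(1+y)$. ∎

### A-II. A decoding schedule

Each item will receive a label, which the decoder learns in pieces. The next lemma specifies a target $U(w)$ for the fraction of unidentified defectives when a fraction $w$ of the pieces remains. Write $\tau_0=\tau_{\rm proj}(b)$.

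**Lemma A.2.** *There exist $\nu\in(0,1)$ and a continuous non-decreasing function $U:[0,1]\to[b,1]$ such that, with $c=c_\nu$ and*
$$R(w)=\tau_0\int_w^1c'(xU(x))\,dx,$$
*we have $R(0)=1$, and*
$$u\big[R(w)+\tau_0wc'(uw)\big]\ge b\qquad\text{whenever }0<w\le1,\ U(w)<u\le1.\tag{2}$$

*Proof.* If $b=1$, take $\nu=\ln2$ and $U\equiv1$. Suppose now that $b<1$.

Let $g(u)=b\ln(eu/b)$, and let $u^*$ maximize $g/c_*$ on $[b,1]$. At $u=b$, the logarithmic derivative of $g/c_*$ is $1/b-c_*'(b)/c_*(b)$. This is positive by Lemma A.1, so $u^*>b$. Let $\nu$ attain $c_*(u^*)$. First-order optimality gives
$$\tau_0c(u^*)=g(u^*),\qquad \tau_0u^*c'(u^*)\le b,\tag{3}$$
with equality in the second relation if $u^*<1$.

Define
$$\chi(z)=\tau_0\big(c(z)-zc'(z)\big),\qquad h(z)=be^{\chi(z)/b}.$$
Both functions are increasing, and $h(0)=b$. By (3), $h(u^*)\ge u^*$, so $h(z^*)=u^*$ for some $z^*\in(0,u^*]$. Moreover, $z^*=u^*$ if $u^*<1$.

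For $0<z\le z^*$, Lemma A.1(3) and (3) give
$$\frac{zh'(z)}{h(z)}=\frac{-\tau_0z^2c''(z)}b<\frac{\tau_0zc'(z)}b\le1.$$
Thus $z/h(z)$ increases strictly from $0$ to $w^*=z^*/u^*$. Define $U(z/h(z))=h(z)$ for $z\in[0,z^*]$, and put $U=u^*$ on $[w^*,1]$.

Let $\Sigma(w)=R(w)+\tau_0wc'(wU(w))$. At $w=w^*$,
$$u^*\Sigma(w^*)=\tau_0c(u^*)-\chi(z^*)=b.$$
Along the curve $w=z/h(z)$,
$$d\Sigma=\tau_0wc''(z)\,dz=-\frac{d\chi}{h}=d\Big(\frac bh\Big).$$
Therefore $\Sigma=b/U$ on $(0,w^*]$. Letting $w\to0$ and using $zc'(z)\le c(z)\to0$, we obtain $R(0)=1$.

Finally, $U(w)<1$ implies $w\le w^*$. In that case, the left side of (2) equals $b$ at $u=U(w)$, and it increases with $u$ by Lemma A.1(3). ∎

### A-III. Test design

Choose $\epsilon>0$ with $(1+5\epsilon)\tau_0\le\tau$. For a large constant $L$, define
$$w_\ell=1-\frac\ell L,\qquad s(z)=\frac{(1+\epsilon)\tau_0c'(z)}L,\qquad r_{\ell+1}=s\big(w_\ell U(w_\ell)\big),$$
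$$R_\ell=\sum_{i=1}^{\ell}r_i,\qquad \sigma_\ell(u)=R_\ell+(L-\ell)\,s(uw_\ell).$$
Note that $r_1\le\dots\le r_L$.

The integrand defining $R$ is monotone and integrable, so its Riemann sums converge uniformly. We can therefore fix $L$ such that $R_\ell\ge(1+\epsilon)R(w_\ell)-\epsilon b/2$ for all $\ell$. Lemma A.2 then gives
$$R_L>1,\qquad u\,\sigma_\ell(u)\ge(1+\epsilon/2)\,b\quad\text{for }\ell<L,\ U(w_\ell)<u\le1.\tag{4}$$

**The forest.** Take $k$ roots, forming level $0$. For $\ell=1,\dots,L$, give each node of level $\ell-1$ exactly $\lceil2^{r_\ell N}\rceil$ children. Attach each item to an independent uniformly random leaf.

A non-root node is *active* if there is a defective below it. Since $r_1>0$, with high probability only $o(k)$ defectives share their level-one node with another defective. We condition on the leaves of the defectives, and assume that this holds.

**Main tests.** There are $t_0=\lceil(1+4\epsilon)\tau_0kN\rceil$ main tests. Each selects every non-root node independently with probability $p=1-e^{-\nu/(Lk)}$. It pools all items below the selected nodes.

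**Verification tests.** Put $\delta_0=\epsilon\beta/(5R_L)$. We add $\lceil1/\delta_0\rceil+L$ independent blocks, each consisting of $\lceil k\sqrt N\rceil$ Bernoulli$(1/k)$ tests on the items. The total number of tests is at most $\tau kN$ for large $n$.

A block *approves* an item if the fraction of negative outcomes among its tests is below $\rho+(1-2\rho)/(2e)$. This fraction converges in probability to $\rho$ for a defective, and to $\rho+(1-2\rho)/e$ for a non-defective. By Markov's inequality, a block makes $o(k)$ errors with high probability on any list of $O(k)$ items that is independent of it.

### A-IV. Choice of decoder

The decoder maintains a level $\ell$, a set $K$ of items, and sets $\mathcal N_0,\dots,\mathcal N_\ell$ of accepted nodes. Initially $\ell=0$ and $K=\emptyset$, and $\mathcal N_0$ consists of all roots. Write
$$u=1-|K|/k,\qquad z=uw_\ell,\qquad q=e^{-\nu z}.$$
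Let $\mathcal K$ consist of $\mathcal N_1\cup\dots\cup\mathcal N_\ell$, together with all nodes of level greater than $\ell$ that lie above an item of $K$.

A main test is *free* if it selects no node of $\mathcal K$. Put $\Lambda_j=W_0(Y_j)/W_q(Y_j)$. A node $a$ *passes* if $a\in\mathcal K$, or if
$$\sum_{j\text{ free},\ j\text{ selects }a}\log\Lambda_j\ \ge\ \frac{(1+3\epsilon)\tau_0c'(z)N}{L}.\tag{5}$$
A leaf *survives* if its level-$\ell$ ancestor is accepted and all deeper nodes on its path pass. Let $\mathcal L$ be the set of items outside $K$ whose leaves survive. All these quantities are recomputed after each step.

For $\ell=0,\dots,L-1$, the decoder does the following.

1. **Projection steps.** While $u>U(w_\ell)$, call the oracle on the indicator of $\mathcal L$, obtaining $S'$. Check $S'\cap\mathcal L$ with an unused verification block. Add the approved items to $K$ one at a time, stopping as soon as $u\le U(w_\ell)$.
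2. **Descent step.** Let $\mathcal N_{\ell+1}$ be the set of passing children of nodes in $\mathcal N_\ell$.

The output is the set of items attached to leaves in $\mathcal N_L$. If the verification blocks run out, the decoder stops with an arbitrary output.

Nodes with no item below them can be discarded. This only removes inactive nodes, and does not affect the bounds below. At most $Ln$ non-root nodes remain, and each lies in $O(N)$ tests on average. There are $O(1)$ steps, which gives the stated complexity.

### A-V. Error analysis

We prove the following invariant by induction over the steps:

> With high probability, $|K\setminus S|=o(k)$, and for $1\le i\le\ell$ the set $\mathcal N_i$ differs from the set of active level-$i$ nodes in $o(k)$ nodes.

The state of the decoder depends on the main tests, so we use a union bound over states. Given $\delta_n\to0$, call a triple $(\ell,u,\mathcal K)$ with $\ell<L$ *accurate* if:

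- $u\in[b/2,1]$ is a multiple of $1/k$;
- $\mathcal K$ contains at most $\delta_nk$ inactive nodes;
- the number of active nodes outside $\mathcal K$ is within $\delta_nk$ of $zLk$.

The invariant implies that the current state is accurate with high probability, for some $\delta_n\to0$. There are $O(k)$ active nodes and $n^{O(1)}$ nodes in total. Hence there are only $2^{o(kN)}$ accurate states. A statement that fails with probability $2^{-\Omega(kN)}$ for each fixed accurate state therefore holds for the current state with high probability.

**Lemma A.3.** *Let $\zeta=\epsilon\tau_0c'(1)/L$. Fix $\eta>0$ and an accurate state. Reveal the noise and the test memberships of all nodes that are active or in $\mathcal K$. Except with probability $2^{-\Omega(kN)}$, both of the following hold.*

1. *At most $\eta k$ active nodes fail to pass.*
2. *Conditionally on what was revealed, the remaining nodes pass independently, each with probability at most $2^{-(s(z)+\zeta)N}$.*

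*Proof.* Since $z\ge b/(2L)$, the value $q$ is bounded away from $0$ and $1$.

A test that selects an active node has outcome law $W_0$. For an active node outside $\mathcal K$, the sum in (5) therefore has mean
$$t_0\,p\,(1-p)^{|\mathcal K|}D(q)=(1+4\epsilon+o(1))\frac{\tau_0c'(z)N}L .$$
Fix a set of $\lceil\eta k\rceil$ such nodes, and add up their sums. The total is a sum of $t_0$ i.i.d. terms, one for each test. The absolute value of each term is at most a constant times a binomial variable of bounded mean. If all these nodes fail, the total is $\Omega(t_0)$ below its mean. By Bernstein's inequality, this has probability $2^{-\Omega(kN)}$. A union bound over the $2^{O(k)}$ sets proves part 1.

The revealed variables determine the outcomes and the free tests, which gives the independence in part 2. If $Z$ is the sum in (5) for one of the remaining nodes, its conditional moment satisfies
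$$\mathbb E\,2^Z=\prod_{j\text{ free}}\big(1+p(\Lambda_j-1)\big)\le\exp\Big(p\sum_{j\text{ free}}(\Lambda_j-1)\Big).$$
The outcome of a free test has law $W_{q+o(1)}$. Thus the variables $\mathbf 1\{j\text{ free}\}(\Lambda_j-1)$ are i.i.d. and bounded, with mean $o(1)$. Since $pt_0=O(N)$, Hoeffding's inequality shows that the right side is at most $2^{\zeta N}$, except with probability $2^{-\Omega(kN)}$. The threshold in (5) is at least $(s(z)+2\zeta)N$, so Markov's inequality proves part 2. ∎

We will use two further facts. In an accurate state, each level has at most $2k$ nodes that are active or in $\mathcal K$. Also, a binomial variable of mean $\mu$ is at least $x$ with probability at most $(e\mu/x)^x$.

**Descent steps.** Here $u\le U(w_\ell)$, so $s(z)\ge r_{\ell+1}$. The number of accepted inactive children outside $\mathcal K$ is dominated by a binomial variable of mean at most $4k2^{-\zeta N}$. It exceeds $\eta k$ with probability $2^{-\Omega(kN)}$.

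An active child is missed only if it fails to pass or its parent was missed. This accounts for at most $(\eta+o(1))k$ nodes. Since $\eta$ is arbitrary, the invariant is preserved.

**Projection steps.** Here $u>U(w_\ell)$, so $b<1$ and $\gamma b=\beta$. Write $s=s(z)$ and $\sigma=\sigma_\ell(u)$. Then $s\le r_i$ for all $i>\ell$, and hence $\sigma\le R_L$.

We first bound the number of surviving leaves. For $i\ge\ell$, let $n_i$ count the level-$i$ nodes reached from $\mathcal N_\ell$ through passing nodes. Put
$$m_i=3k\,2^{N\sum_{j=\ell+1}^i(r_j-s)}\ge3k.$$
Clearly $n_\ell\le m_\ell$. If $n_{i-1}\le m_{i-1}$, then $n_i$ is dominated by $2k$ plus a binomial variable of mean at most $2m_i2^{-\zeta N}$. That variable exceeds $m_i/3$ with probability $2^{-\Omega(kN)}$. Thus $n_L\le m_L$, except with probability $2^{-\Omega(kN)}$.

There are at least $k2^{R_LN}$ leaves. For a fixed state, the leaves of the non-defective items are independent of the set of surviving leaves. Consequently, given this set,
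$$\text{non-defectives survive independently, each with probability at most }3\cdot2^{-\sigma N}.\tag{6}$$

Let $F(S')$ be the number of surviving non-defectives in $S'$, and put $f_0=(1+\epsilon/4)\beta/\sigma$. By (6),
$$\mathbb P\Big[\max_{S'\in\mathcal S}F(S')\ge f_0k\Big]\le|\mathcal S|\,2^k\,(3\cdot2^{-\sigma N})^{f_0k}=2^{-\Omega(kN)}.$$

On the other hand, the invariant and Lemma A.3(1) give $|S\cap\mathcal L|\ge(u-o(1))k$. The answer of the oracle therefore has weight at least $(\gamma u-o(1))k$. By (4), the number of defectives in $S'\cap\mathcal L$ is at least
$$(\gamma u-f_0-o(1))\,k\ \ge\ \Big(\frac{\epsilon\beta}{4\sigma}-o(1)\Big)k.\tag{7}$$

The verification block has not been used before, so it makes $o(k)$ errors. The invariant is preserved. Moreover, the step either adds at least $\delta_0k$ items to $K$ or ends the loop at this level. Hence the blocks do not run out.

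**The output.** At termination, $\mathcal N_L$ differs from the set of active leaves in $o(k)$ leaves. Since $R_L>1$, the expected number of non-defectives on active leaves is at most $n2^{-R_LN}=o(k)$.

For a constant $d$, the probability that some leaf carries $d$ items is at most $n2^{-(R_L-1)(d-1)N}$. This tends to zero when $d$ is large enough. The $o(k)$ incorrectly classified leaves therefore carry $o(k)$ items. Thus $d(S,\widehat S)=o(k)$ with high probability. ∎

## Appendix B. Proof of Theorem II.2 (General Converse Result)

We bound the error probability averaged over a random model. We may therefore assume that the scheme is deterministic.

Let $Q=2^{o(kN)}$ be an integer bounding the number of calls, the length of the advice, and $nt$. Let $\Omega$ be the pair formed by $\mathsf X$ and the advice. Then $H(\Omega)\le3Q$.

### B-I. The random model

Choose $0<b'<b$ and $\max\{\beta,b'\}<u_1<\dots<u_L\le1$ such that, with $u_0=0$,
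$$b'\sum_{i=1}^L\frac{u_i-u_{i-1}}{u_i}>\tau\,c_*(u_L).\tag{8}$$
This is possible. If $b=1$, take $L=1$ and $u_1=1$. If $b<1$, let $u_L$ be the maximizer $u^*>b$ from Lemma A.2. Taking $u_1$ just above $b$ and refining the grid, the sum approaches $1+\ln(u^*/b)$. In both cases, take $b'$ close to $b$.

Fix $0<\alpha<u_1-b'$ and $\beta'\in(\gamma b',\beta)$. Put
$$j_i=\lfloor u_ik\rfloor,\qquad m=nQ,\qquad M=\Big\lfloor\frac{2^{\beta kN}}{Lm}\Big\rfloor .$$

For each class $i\in[L]$, draw $m$ independent uniform *cores* $A\subseteq V$ of size $k-j_i$. For each core, draw $M$ independent uniform sets $B\subseteq V\setminus A$ of size $j_i$. The sets $A\cup B$ are the *words*, and $\mathcal S$ is the set of all words. The first $\lfloor M/n\rfloor$ words of each core are called *decoys*.

Given $\omega$, let $S^{\max}$ be the heaviest word and $S^\circ$ the heaviest decoy. Ties are broken by a fixed order on sets. The oracle returns $S^\circ$ if $\omega(S^\circ)\ge\gamma\,\omega(S^{\max})$, and returns $S^{\max}$ otherwise. This is a $\gamma$-oracle.

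Since $u_1>\beta$, a given word is repeated in the list with probability $o(1)$. Up to an $o(1)$ change in the error probability, we may thus take $S$ to be a uniformly chosen non-decoy entry of the list. Let $e_i$ be the error probability given that this entry is in class $i$. It suffices to show that $\sum_ie_i$ is bounded away from zero.

In Sections B-II and B-III we fix $i$ and write $j=j_i$. By symmetry, we take $S=A\cup B$ to be the last word of the first core in class $i$.

### B-II. Evidence carried by a ranking

A *ranking* is a bijection $\pi:V\setminus A\to[n-|A|]$. Define
$$x_\pi(v)=\log\frac n{\max\{\pi(v),k\}}\in[0,N],\qquad x_\pi(G)=\sum_{v\in G}x_\pi(v).$$
A set $B''$ *dominates* $G$ if there is an injection from $G$ into $B''$ that does not increase the rank of any item.

**Lemma B.1.** *With probability $1-o(1)$, the following holds for every ranking $\pi$ and every $G\subseteq V\setminus A$ with $|G|\le j$ and $x_\pi(G)\le\beta'kN$. There are at least $m$ distinct decoys $A\cup B''$ of this core for which $B''$ dominates $G$.*

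*Proof.* Enlarge $G$ to size $j$ by adding the available items of largest rank. This increases $x_\pi(G)$ by at most $k$.

We construct dominating sets by processing $G$ in increasing order of rank. An item of rank at most $2k$ is kept. An item of rank $r>2k$ is replaced by any unused item of rank at most $r$, for which there are at least $r/2$ choices. If $d$ items are replaced, each resulting set arises at most $d!\le k^d$ times. The number of dominating $j$-sets is therefore at least
$$\prod_{v\in G}\max\Big\{1,\frac{\pi(v)}{2k}\Big\}\ \ge\ 2^{jN-x_\pi(G)-j}.$$
This is $2^{\Omega(kN)}$, since $u_i>\beta'$.

There are at most $2^{jN+O(k)}$ sets of size $j$ in total. Even after excluding any $m$ sets, a uniform $B''$ therefore dominates $G$ with probability at least $2^{-\beta'kN-O(k)}$.

Split the decoys of this core into $m$ batches of size $2^{(\beta-o(1))kN}$. Each batch supplies a new dominating set, except with probability $\exp(-2^{\Omega(kN)})$. A union bound over the batches and the at most $n!\,2^n$ pairs $(\pi,G)$ completes the proof. ∎

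**Lemma B.2.** *Suppose that the event of Lemma B.1 holds, and that a query $\omega$ satisfies $\omega(S^\circ)<\gamma\,\omega(S)$. If $\pi$ ranks the items by non-increasing weight, then $x_\pi(B)\ge b'kN$.*

*Proof.* Order $B$ by increasing $x_\pi(v)/\omega_v$, placing items of zero weight last. Let $G$ be the shortest initial segment with $\omega(G)\ge\gamma\,\omega(B)$. By the choice of order, $G$ without its last item carries at most a fraction $\gamma$ of $x_\pi(B)$. Hence
$$x_\pi(G)\le\gamma\,x_\pi(B)+N.$$
If $x_\pi(B)<b'kN$, the right side is at most $\beta'kN$ for large $n$. Lemma B.1 then gives a decoy of weight at least $\omega(A)+\omega(G)\ge\gamma\,\omega(S)$. This contradicts the hypothesis. ∎

### B-III. Removing the defective set from the oracle

Let $\mathcal R$ be the full list of cores and words, with the last $m$ words of the core $A$ deleted. None of the deleted entries is a decoy.

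**Dependence on the preprocessing.** The $m$ cores of class $i$ are independent. The $m$ deleted words are independent given $\mathcal R$. Moreover, $\Omega$ is unchanged by permuting these cores together with their words, or by permuting the deleted words. Superadditivity of mutual information for independent variables gives
$$I(A;\Omega)\le\frac{H(\Omega)}m\le\frac3n,\qquad I(B;\Omega\mid\mathcal R)\le\frac3n .$$
By Pinsker's inequality, the law of $(\Omega,A,\mathcal R,B)$ is within $o(1)$ in total variation of the *ideal law*
$$P_\Omega\,P_A\,P_{\mathcal R|\Omega,A}\,P_{B|A}.\tag{9}$$
On pairs $(\Omega,A)$ of probability zero, we use $P_{\mathcal R|A}$ as the third factor.

**A simulated run.** Run the decoder on $(\Omega,\mathbf Y)$, using the oracle built from $\mathcal R$. For each query, form the ranking by non-increasing weight, with ties broken by index. Form one more ranking, which places the items of the final output first. Let $\Pi$ be this list of at most $Q+1$ rankings. It is a function of $(\Omega,\mathcal R,\mathbf Y)$. We claim that
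$$\mathbb P\Big[\max_{\pi\in\Pi}x_\pi(B)\ge b'kN\Big]\ge1-e_i-o(1).\tag{10}$$

To see this, consider the true run. It is unaffected by reordering the other non-decoy words of the core $A$, of which there are at least $M/2$. It involves at most $Q$ sets $S^{\max}$. Hence the probability that one of them differs from $S$ and is missing from $\mathcal R$ is at most $2Qm/M=o(1)$.

Outside this event, the two oracles give the same answer to a query of the true run, unless $S^{\max}=S$ and $\omega(S^\circ)<\gamma\,\omega(S)$. There are now two cases.

- If such a query occurs, the first one is also made in the simulated run. Lemma B.2 applies to it.
- Otherwise, both runs have the same output $\widehat S$. If this output is successful, then $|\widehat S|\le2k$ and $|B\setminus\widehat S|\le\alpha k$. The last ranking then satisfies $x_\pi(B)\ge(j-\alpha k)(N-1)\ge b'kN$.

This proves (10). It also holds under the ideal law (9).

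**An information bound.** Work under (9). Let $B'$ be a uniform subset of $B$ of size $j_i-j_{i-1}$, and put
$$\Gamma=\max_{\pi\in\Pi}x_\pi(B')\ge0.$$
By (10),
$$\mathbb E\,\Gamma\ge\big(1-e_i-o(1)\big)\frac{u_i-u_{i-1}}{u_i}\,b'kN.$$

Now suppose instead that $B'$ is a uniform subset of $V\setminus A$ of the same size, independent of $\mathbf Y$. For any ranking, the average of $2^{x_\pi(v)}$ over $v$ is at most $2(1+\ln n)$. Maclaurin's inequality then gives
$$\mathbb E\,2^\Gamma\le(Q+1)(2+2\ln n)^k=2^{o(kN)}.$$

We apply the Donsker–Varadhan inequality $D(P\|P')\ge\mathbb E_P\Gamma-\log\mathbb E_{P'}2^\Gamma$ conditionally on $(\Omega,\mathcal R)$. Under (9), the pair $(B',\mathbf Y)$ is independent of $(\Omega,\mathcal R)$ given $(\mathsf X,A)$. Hence
$$I(B';\mathbf Y\mid\mathsf X,A)\ge\Big((1-e_i)\frac{u_i-u_{i-1}}{u_i}\,b'-o(1)\Big)kN.\tag{11}$$

### B-IV. Summing over the classes

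The marginal law of $\mathsf X$ in (9) is the same for every class. Also, $S$ is a uniform $k$-set independent of $\mathsf X$. All the quantities in (11) can therefore be evaluated in a single experiment.

Order a uniform $k$-set at random, and let $A_i$ consist of its first $k-j_i$ items. For class $i$, the pair $(A,B')$ has the law of $(A_i,A_{i-1}\setminus A_i)$. By the chain rule, the left sides of (11) sum to
$$I(S;\mathbf Y\mid\mathsf X,A_L)\le\sum_{h=1}^tI(S;Y_h\mid\mathsf X,A_L).$$

Consider a test with pool $T$. Its contribution is
$$\mathbb P[T\cap A_L=\emptyset]\;J\big(\mathbb P[T\cap S=\emptyset\mid T\cap A_L=\emptyset]\big).$$
Along a subsequence with $k|T|/n\to\nu<\infty$, this tends to $c_\nu(u_L)$. If $k|T|/n\to\infty$, it tends to zero. It is thus at most $c_*(u_L)+o(1)$, uniformly in $T$. We conclude that
$$b'\sum_{i=1}^L(1-e_i)\frac{u_i-u_{i-1}}{u_i}\le\tau\,c_*(u_L)+o(1).$$
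By (8), $\sum_ie_i$ is bounded below by a positive constant that does not depend on the scheme.

### B-V. Sampling calls

Let $\gamma=1$. Implement a sampling call by giving each $k$-set $S'$ a fresh unit exponential variable $E_{S'}$, and returning the member of $\mathcal S$ that minimizes $E_{S'}2^{-\omega(S')}$. Use the same variables in the simulated run, and include them in the conditioning used for (11).

As before, the probability that some returned set other than $S$ is missing from $\mathcal R$ is $o(1)$. Otherwise, a sampling call can separate the two runs only if $S\notin\mathcal R$ and $S$ beats every word of $\mathcal R$.

Suppose that the ranking of a call in the simulated run has $x_\pi(B)<b'kN$. Lemma B.1, applied with $G=B$, gives $m$ distinct decoys that are at least as heavy as $S$. Then $S$ beats them with probability at most $1/m$. The total over all calls is at most $Q/m=o(1)$. Thus (10) still holds, and the rest of the proof is unchanged. ∎

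## Appendix C. Proof of Corollary II.3 (Comparison with Exhaustive Search)

*Part 1.* The ratio in (1) equals $\tau_{\rm exh}(\beta)$ at $u=\beta$. Its derivative there is positive, as shown in the proof of Lemma A.2. This gives the first inequality.

For the second, concavity gives $c_*(u)\ge c_{\ln2}(u)\ge uC$, strictly when $u<1$. Also, $\beta\ln(eu/\beta)\le u$, strictly when $u>\beta$. The ratio in (1) is therefore less than $1/C$ throughout $[\beta,1]$.

*Part 2.* Put $c=c_{\ln2}$ and $\tau_1=\beta\ln(e/\beta)/C$. We have $c'(1)=C\ln2$. By Lemma A.1(3) and the assumption on $\beta$,
$$\tau_1uc'(u)\le\tau_1C\ln2\le\beta.$$
Thus $\tau_1c(u)-\beta\ln(eu/\beta)$ is non-increasing, and it vanishes at $u=1$. Since $c_*\ge c$, the maximum in (1) equals $\tau_1$.

*Parts 3 and 4.* These follow from part 2, from $c_*'(1)=C\ln2$, and from $\tau_{\rm proj}(1)=1/C$. ∎

**The argument for Lemma I.1.** This follows [5], [8]. Let $\nu$ attain $c_*(\beta)$. Include each item in each test with probability $1-e^{-\nu/k}$, and decode by maximum likelihood over $\mathcal S$.

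Let $A\subseteq S$ have size $(1-u)k$, where $u\ge\alpha$. The variable $\log\frac{P(\mathbf Y|\mathsf X_S)}{P(\mathbf Y|\mathsf X_A)}$ is a sum of $t$ bounded i.i.d. terms with mean $c_\nu(u)$. By Hoeffding's inequality, with high probability it is at least $t(c_\nu(u)-o(1))$ for all such $A$ simultaneously.

At most $2^{(\min\{u,\beta\}+o(1))kN}$ members $S'$ of $\mathcal S$ satisfy $S'\cap S=A$. For each of them, the ratio $P(\mathbf Y|\mathsf X_{S'})/P(\mathbf Y|\mathsf X_A)$ has mean one. Since $c_\nu$ is increasing and concave,
$$\frac{\min\{u,\beta\}}{c_\nu(u)}\le\tau_{\rm exh}(\beta).$$
Markov's inequality and a union bound over the at most $2^k$ sets $A$ show that, with high probability, none of these members is as likely as $S$. ∎

## Appendix D. Proof of Corollary II.4 (Block-Type Structure)

Take $\nu$ and $U$ from Lemma A.2 with $b=\beta/\kappa$. From Section A-III onward, replace $\tau_0$ by $\kappa\tau_0$. This multiplies all rates by $\kappa$, so (4) becomes
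$$R_L>\kappa,\qquad u\,\sigma_\ell(u)\ge(1+\epsilon/2)\beta.$$
The analysis of the projection and descent steps is unchanged.

At the end, call the oracle on the indicator of the items attached to $\mathcal N_L$, and output its answer $S'$. The set $S$ has weight $k-o(k)$, and hence so does $S'$.

With high probability, $\mathcal N_L$ is one of $2^{o(kN)}$ sets of at most $2k$ leaves. Fix such a set, and a member of $\mathcal S$ at distance $j>\alpha k$ from $S$. The probability that at least $j-\eta k$ of its non-defectives are attached to these leaves is at most
$$2^{O(k)-R_L(j-\eta k)N}.$$
Choose $\eta$ such that $R_L\eta<(R_L-\kappa)\alpha$. A union bound over the leaf sets, the distances and the members then gives $d(S,S')\le\alpha k$ with high probability. ∎

## Appendix E. Proof of Theorem III.1

Fix a realization of $S$ that satisfies the two assumptions. Lemma A.3, the bound (6), and the analysis of the descent steps and the output use only $|S|=(1+o(1))k$.

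Put $\zeta'=\epsilon\beta/8$. Replace each oracle call by the maximization of
$$\Psi(S')=\log P(S')+\sigma N\,|S'\cap\mathcal L|-\zeta'N\,|S'|$$
over all $S'\subseteq V$. This is a minimum-cut problem [22]. We must show that the maximizer satisfies (7), and that it has size $O(k)$ so that verification applies.

For a fixed accurate state, (6) gives $\mathbb E\,2^{\sigma NF(S')}\le4^{|S'|}$. Hence
$$\sum_{S'}P(S')\,4^{-|S'|}\,2^{\sigma NF(S')}$$
has mean at most one. By Markov's inequality, except with probability $2^{-\zeta'kN}$, every $S'$ satisfies
$$\log P(S')+\sigma NF(S')\le2|S'|+\zeta'kN.$$
The union bound over accurate states makes this valid for the current state.

Let $S'$ maximize $\Psi$, and put $T=|S'\cap\mathcal L\cap S|$. Then
$$\sigma NT+\zeta'kN-(\zeta'N-2)|S'|\ \ge\ \Psi(S')\ \ge\ \Psi(S)\ \ge\ (u\sigma-\beta-\zeta'-o(1))\,kN.$$
By (4), $u\sigma-\beta\ge\epsilon\beta/2$. It follows that
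$$T\ge\Big(\frac{\epsilon\beta}{4\sigma}-o(1)\Big)k,$$
which is the bound in (7). Since $T\le|S|$, the same chain of inequalities gives $|S'|=O(k)$. The rest of Appendix A applies unchanged. ∎

## References

[1] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, 1943.

[2] M. Aldridge, O. Johnson, and J. Scarlett, "Group testing: An information theory perspective," *Found. Trends Commun. Inf. Theory*, 2019.

[3] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, and P. Loick, "Optimal group testing," *COLT*, 2020.

[4] A. Coja-Oghlan, M. Hahn-Klimroth, L. Hintze, D. Kaaser, L. Krieg, M. Rolvien, and O. Scheftelowitsch, "Noisy group testing via spatial coupling," *Combin. Probab. Comput.*, 2025.

[5] I. Lau, J. Scarlett, and Y. Sun, "Model-based and graph-based priors for group testing," arXiv:2205.11838, 2022.

[6] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2010.

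[7] C. Hegde, P. Indyk, and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Trans. Inf. Theory*, 2015.

[8] J. Scarlett and V. Cevher, "Phase transitions in group testing," *SODA*, 2016.

[9] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. Wein, and I. Zadik, "Statistical and computational phase transitions in group testing," *COLT*, 2022.

[10] M. Gonen, M. Langberg, and A. Sprintson, "Group testing on general set-systems," arXiv:2202.04988, 2022.

[11] H. Nikpey, S. Sarkar, and S. Saeedi Bidokhti, "Group testing with general correlation using hypergraphs," arXiv:2412.17751, 2024.

[12] A. N. Ravi and I. Shomorony, "Fundamental limits of non-adaptive group testing with Markovian correlation," arXiv:2501.12588, 2025.

[13] J. Li, L. Chai, and H. Zhang, "Graph-aware group testing with locally clustered infections," arXiv:2609.20418, 2026.

[14] A. Grant, B. Rimoldi, R. Urbanke, and P. Whiting, "Rate-splitting multiple access for discrete memoryless channels," *IEEE Trans. Inf. Theory*, 2001.

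[15] E. Price and J. Scarlett, "A fast binary splitting approach to non-adaptive group testing," *RANDOM*, 2020.

[16] M. Cheraghchi and V. Nakos, "Combinatorial group testing and sparse recovery schemes with near-optimal decoding time," *FOCS*, 2020.

[17] J. Scarlett and V. Cevher, "Near-optimal noisy group testing via separate decoding of items," *IEEE J. Sel. Topics Signal Process.*, 2018.

[18] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[19] A. Barvinok and A. Samorodnitsky, "Random weighting, asymptotic counting, and inverse isoperimetry," *Israel J. Math.*, 2007.

[20] D. Unruh, "Random oracles and auxiliary input," *CRYPTO*, 2007.

[21] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[22] D. Greig, B. Porteous, and A. Seheult, "Exact maximum a posteriori estimation for binary images," *J. Roy. Statist. Soc. B*, 1989.
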